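\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\DeclareMathOperator*{\st}{s.t.}
\DeclareMathOperator{\Tr}{Tr}
\newenvironment{myproof}{\begin{proof}}{\end{proof}}

\begin{document}

\title{On the Level of Copositive Sum-of-Squares Programming Needed to Improve the Lov\'asz Bound for Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Applying the sum-of-squares approximations of the copositive cone to the strong powers $G^k$ of a graph gives upper bounds for its Shannon capacity $\Theta$. They are never worse than the Lov\'asz number $\vartheta$, and they reach $\Theta$ if the level grows fast enough with $k$. In this paper, we determine the trade-off between the level and the bound. For every graph and every $s\in[0,1]$, level $\Theta^{sk/2}$ cannot give a bound below $\vartheta^{1-s}\Theta^s$. In particular, every subexponential level returns exactly the Lov\'asz number, although the semidefinite programs involved may have almost doubly exponential size. We also show that the exponents in this trade-off are optimal for all $s$ and all values of $\log\vartheta/\log\Theta$.
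\end{abstract}

\section{Introduction}

For two vertices of a graph $G$, write $u\sim v$ if they are equal or adjacent. In the \emph{strong product} $G\boxtimes H$, we have $(u,u')\sim(v,v')$ exactly when $u\sim v$ and $u'\sim v'$. If $G^k$ denotes the $k$th strong power and $\alpha$ the independence number, the \emph{Shannon capacity} \cite{Shannon} is
\[
\Theta(G)=\sup_k\sqrt[k]{\alpha(G^k)}=\lim_{k\to\infty}\sqrt[k]{\alpha(G^k)}.
\]
It is at most the Lov\'asz number $\vartheta(G)$ \cite{Lovasz}, the value of a semidefinite program. A rank argument of Haemers \cite{Haemers} shows that the inequality can be strict, so one would like to know whether stronger convex programs also improve it.

Bi and Tang \cite{BT} studied this question for conic programs. Their main candidates were the bounds $\vartheta^{(r)}$ obtained from the sum-of-squares cones of Parrilo \cite{Parrilo} and de Klerk and Pasechnik \cite{KP}. These decrease from the Schrijver function $\vartheta^{(0)}$ \cite{Schrijver} to $\alpha$ as the level $r$ grows. Bi and Tang proved that, under a normalization, cones of copositive matrices with a natural \emph{product property} contain only semidefinite matrices. Sason \cite{Sason} later found a graph with $\vartheta^{(0)}(G)<\Theta(G)$, so no level bounds the capacity by itself.

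However, the hierarchy can be used without any product property. For an arbitrary sequence of levels $r_k$,
\begin{equation}\label{eq:sandwich}
\Theta(G)\leq\liminf_{k\to\infty}\sqrt[k]{\vartheta^{(r_k)}(G^k)}\leq\vartheta(G).
\end{equation}
This method is complete. Baek and Vargas \cite{BV} proved that level $\alpha-1$ is always exact, so the first inequality is an equality when $r_k\geq\Theta(G)^k$. The question is how large the level must be before anything is gained. We will show that for every graph and every $s\in[0,1]$,
\begin{equation}\label{eq:main}
r_k\leq\Theta(G)^{sk/2}e^{o(k)}
\quad\Longrightarrow\quad
\liminf_{k\to\infty}\sqrt[k]{\vartheta^{(r_k)}(G^k)}\geq\vartheta(G)^{1-s}\,\Theta(G)^s,
\end{equation}
and that these exponents are optimal along the whole curve. Thus no subexponential level improves the Lov\'asz bound for the $7$-cycle or for any other graph. Small exponential levels gain little. For the complement of the Schl\"afli graph, where $\vartheta=9$ and $6\leq\Theta\leq7$ \cite{Haemers}, taking $s=0.6$ shows that level $1.7^k$ still fails to prove $\Theta\leq7$.

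Besides \cite{BT}, the closest earlier barrier is due to Ac\'in et al.\ \cite{Acin}, whose activation theorem implies that $\vartheta$ is the only submultiplicative parameter between $\alpha$ and $\vartheta$. Neither result applies to \eqref{eq:sandwich}, which comes with no product rule. Narang and Tang \cite{NT} bound the Schrijver function of a product from above in terms of the factors. Lower bounds on the level at which this and related hierarchies become exact appear in \cite{LV,VVD}. We are not aware of a published lower bound like \eqref{eq:main}.

Section~\ref{sec:conic} defines the hierarchy. In Section~\ref{sec:forms}, we encode tensors on all the powers of $G$ in one polynomial ring. Section~\ref{sec:almost} uses this ring to construct distributions on independent tuples of a fixed length that violate the semidefinite constraints by only about $\vartheta(G)^{-k}$. In Section~\ref{sec:raise}, we turn them into exact dual solutions of exponentially high level, which proves \eqref{eq:main}. Section~\ref{sec:optimal} gives the matching upper bound.

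\section{Conic Programming for the Powers of a Graph}\label{sec:conic}

The following notation is used throughout:
\begin{itemize}
\item $J$ is the matrix of all ones and $\one$ is the vector of all ones.
\item $\bar K_m$ is the edgeless graph on $m$ vertices, so $H\boxtimes\bar K_m$ consists of $m$ disjoint copies of $H$.
\item $z=(z_v)$ has one variable for each vertex of the graph at hand, and $S=\sum_vz_v$.
\item $\Sigma_D$ is the cone of sums of polynomials $z^\beta f(z)^2$ with $|\beta|+2\deg f\leq D$.
\item A tuple $(x_1,\dots,x_N)$ of vertices is \emph{independent} if $x_a\not\sim x_b$ for all $a\neq b$. Its entries are then distinct.
\end{itemize}

The cone $\mathcal C_n^{(r)}$ consists of the symmetric $n\times n$ matrices $Q$ for which $(\sum_vy_v^2)^r\sum_{u,v}Q_{uv}y_u^2y_v^2$ is a sum of squares. By averaging over the signs of the $y_v$ and putting $z_v=y_v^2$, this is equivalent to
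\[
S^r\,z^TQz\in\Sigma_{r+2}.
\]
As in \cite{BT}, for a graph $H$ with $n$ vertices we set
\begin{equation}\label{eq:conic}
\begin{split}
\vartheta^{(r)}(H)=\inf \quad & \lambda \\
\st \quad & Y-J\in\mathcal C_n^{(r)}, \\
& Y_{vv}=\lambda, \quad \forall v, \\
& Y_{uv}=0, \quad \forall u\not\sim v.
\end{split}
\end{equation}
The version in \cite{KP} also requires $Y_{uv}=\lambda$ on the edges, so our lower bounds hold for it as well. The semidefinite cone in place of $\mathcal C_n^{(r)}$ gives $\vartheta(H)$. We have $\alpha\leq\vartheta^{(r)}\leq\vartheta$, and \eqref{eq:sandwich} follows from the multiplicativity of $\vartheta$. Setting variables to zero shows that $\vartheta^{(r)}$ does not increase on passing to an induced subgraph.

The dual objects are tensors with semidefinite slices. Fix $N\geq3$. For $0\leq j\leq N/2$, divide $\{1,\dots,N\}$ into
\[
L=\{1,\dots,j\},\quad R=\{j+1,\dots,2j\},\quad F=\{2j+1,\dots,N\},
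\]
and let $\tau$ be the permutation that exchanges each $a\in L$ with $a'=a+j$. The dependence of these symbols on $j$ is left implicit.

\begin{definition}
A \emph{tensor on} a finite set $\Omega$ is a function $T$ on $\Omega^N$, real unless stated otherwise. A real or complex tensor is \emph{$j$-positive} if, for every $x_F$, the matrix $(T(x_L,x_R,x_F))_{x_L,x_R}$ is Hermitian positive semidefinite. We call these matrices the \emph{slices} of $T$.
\end{definition}

In particular, $0$-positive means entrywise nonnegative. The $N$th moment tensor of a nonnegative random vector is $j$-positive for every $j$.

\begin{definition}
A probability distribution $\rho$ on the independent $N$-tuples of $H$ is \emph{$\gamma$-almost positive} if it is invariant under permuting the $N$ entries and, for every $j$, there is a $j$-positive tensor $M_j$ on $V(H)$ with $\sum_x|\rho(x)-M_j(x)|\leq\gamma$.
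\end{definition}

\section{Positive Forms and Their States}\label{sec:forms}

In this section and the next, $G$ is a fixed noncomplete graph with vertex set $V$. Let $\mathcal R$ be the real polynomial ring in variables $h_x$, $x\in V^N$. An $N$-tuple $x$ of vertices of $G^k$ is an $N\times k$ array with columns $x^1,\dots,x^k\in V^N$. Hence a tensor $T$ on $V^k$ represents the form
\[
\sum_xT(x)\,h_{x^1}\cdots h_{x^k}.
\]
Every form is represented by exactly one tensor that is invariant under permuting the columns, which we call \emph{its} tensor. Tensor products represent products of forms. The group $\Gamma$ of permutations of $\{1,\dots,N\}$ acts on $\mathcal R$, and a group in a superscript denotes invariants.

Let $\mathcal K_j$ be the cone of polynomials whose homogeneous parts are represented by $j$-positive tensors. It is closed under multiplication, and the tensor of a form in $\mathcal K_j$ is $j$-positive. When $j$ is understood, $p\preceq q$ means $q-p\in\mathcal K_j$. A point $h\in\CC^{V^N}$ is itself a complex tensor on $V$. If it is $j$-positive, then $\tau$-invariant polynomials are real at $h$, and members of $\mathcal K_j$ are nonnegative at $h$.

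We say that a point $h$ \emph{distinguishes} a pair $\{a,b\}$ if $h_x\neq0$ for some $x$ with $x_a\not\sim x_b$. The \emph{ideal of a set of pairs} is spanned by the monomials that, for each pair $\{a,b\}$ in the set, contain a variable $h_x$ with $x_a\not\sim x_b$. A form lies in this ideal exactly when its tensor is supported on tuples with $x_a\not\sim x_b$ for all these pairs. If a member of the ideal is nonzero at $h$, then $h$ distinguishes all these pairs. Call a pair \emph{one-sided} if it lies in $L\cup F$ or in $R\cup F$. For a partition $\pi$ of $\{1,\dots,N\}$, we use four ideals:
\begin{itemize}
\item $\mathcal I$ is the ideal of all pairs, and $\mathcal I_\pi$ is the ideal of the pairs inside a block of $\pi$.
\item $\mathcal M_j$ is the ideal of the one-sided pairs, and $\mathcal M_{j,\pi}$ is the ideal of the one-sided pairs inside a block of $\pi$.
\end{itemize}

Let $\Gamma_j$ be generated by $\tau$ and the permutations preserving each of $L,R,F$. A partition $\pi$ is \emph{mirrored} (for $j$) if $\tau$ maps each block to itself. In that case, let $\Delta_\pi$ be the subgroup of $\Gamma_j$ that maps each block to itself. For the partition with one block, $\Delta_\pi=\Gamma_j$. Averaging over $\Delta_\pi$ preserves $\mathcal K_j$: it replaces each slice $M$ by an average of matrices $\Pi M\Pi$, where $\Pi$ is the orthogonal projection onto the functions of $x_L$ that are symmetric within each block.

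Rings of invariants of finite groups are finitely generated. Moreover, if $M$ is a finitely generated graded module over a finitely generated graded algebra $A$, then $M_{n+e}=A_eM_n$ for some $e\geq1$ and all large $n$ \cite[Lemme 2.1.6]{EGA}. We can therefore fix an integer $t\geq N^2$ such that, for all $n\geq1$:
\begin{itemize}
\item for every subgroup $\Delta$ of $\Gamma$, the forms of degree $nt$ in $\mathcal R^\Delta$ are spanned by products of $n$ forms of degree $t$ in $\mathcal R^\Delta$;
\item the forms of degree $nt$ in $\mathcal M_j^{\Gamma_j}$ are spanned by such products, for $\Delta=\Gamma_j$, with one factor in $\mathcal M_j$.
\end{itemize}
Let $\mathcal B\subseteq\mathcal R$ be spanned by the forms of degree divisible by $t$. From now on, the four ideals are intersected with $\mathcal B$. Note that $\mathcal R$, $\mathcal B$ and each $\mathcal B^\Delta$ are finitely generated modules over $\mathcal B^\Gamma$.

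For a partition $\pi$, we define two tensors on $V^t$, and use the same letters for the forms they represent. The tensor $E_\pi$ is the indicator of the tuples with $x_a=x_b$ for $a,b$ in the same block and $x_a\not\sim x_b$ for $a,b$ in different blocks. The tensor $U_\pi$ is
\[
U_\pi(x)=\EE\prod_{B\in\pi}\prod_{a\in B}\zeta^B_{x_a},
\]
where the vectors $\zeta^B$ are independent and uniform on $[0,1]^{V^t}$. Both lie in $\mathcal K_j$ if $\pi$ is mirrored. Write $U$ for $U_\pi$ when $\pi$ has one block. Let $\pi_j$ be the partition into orbits of $\tau$, and let $\theta_j\in\mathcal K_j\cap\mathcal M_j$ be the average of $E_{\pi_j}$ over $\Gamma_j$.

\begin{lemma}\label{lem:unit}
Let $q$ be a form of degree $nt$ with $n\geq1$.
\begin{enumerate}
\item If $\pi$ is mirrored and $q$ is $\Delta_\pi$-invariant, then $\pm q\preceq CU_\pi^n$ for some $C$.
\item If $q\in\mathcal M_j^{\Gamma_j}$, then $\pm q\preceq C\theta_jU^{n-1}$ for some $C$.
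\end{enumerate}
\end{lemma}
\begin{myproof}
The relations $\pm p\preceq p'$ and $\pm q\preceq q'$ imply $\pm pq\preceq p'q'$, so by the choice of $t$ we may assume $n=1$. In the first case, the slices of $q$ are symmetric matrices supported on the range of $\Pi$. The slices of $U_\pi$ are positive definite on this range, because a nonzero function in it is the coefficient tensor of a nonzero polynomial in the $\zeta^B$. In the second case, the slice of $\theta_j$ at $x_F$ is the orthogonal projection onto the symmetric functions supported on $\{x_L:(x_L,x_F)\text{ is independent}\}$. The slice of $q$ is supported on the same space.
\end{myproof}

The next lemma says that positive homomorphisms are evaluations at positive points. We use the finite quantum de Finetti theorem \cite{CKMR}: the marginal on $m$ factors of a permutation-invariant density operator on $(\CC^d)^{\otimes n}$ is within trace distance $O(d^2m/n)$ of a mixture of powers $\omega^{\otimes m}$ of density operators.

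\begin{lemma}\label{lem:point}
Let $\pi$ be mirrored, and let $\xi:\mathcal B^{\Delta_\pi}\to\RR$ be an algebra homomorphism that is nonnegative on $\mathcal K_j\cap\mathcal B^{\Delta_\pi}$ and has $\xi(U)=1$. Then $\xi$ is the evaluation at a $j$-positive point.
\end{lemma}
\begin{myproof}
Let $f_1,\dots,f_m$ span the forms of degree $t$ in the kernel of $\xi$. Suppose they have no common zero among the nonzero $j$-positive points. Let $I=\sum_{x:\,x_L=x_R}h_x$, whose slices are identity matrices. For small $\varepsilon>0$, the form $f=\sum_if_i^2-\varepsilon U^2$ has a positive minimum on the compact set of $j$-positive points with $I(h)=1$.

We claim that $fI^{nt}\in\mathcal K_j$ for large $n$. Put $\mathcal H=\CC^{V^L}\otimes\CC^{V^F}$. The slices of $f$ form a block diagonal operator $A$ on $\mathcal H^{\otimes2t}$, and those of $fI^{nt}$ form the symmetrization of $A\otimes\mathrm{Id}$. If the latter had a negative eigenvalue, some permutation-invariant density operator would have a marginal $\sigma$ with $\Tr(A\sigma)<0$. On the other hand, $\Tr(A\omega^{\otimes2t})=f(h)$, where the slices of $h$ are the transposed diagonal blocks of $\omega$. For large $n$ this contradicts the de Finetti theorem, which proves the claim.

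Averaging $fI^{nt}$ over $\Delta_\pi$ and applying $\xi$ gives $-\varepsilon\,\xi(\overline{I^{nt}})\geq0$, where the bar denotes the average. This is impossible, because $I^{nt}\succeq cU^n$ for some $c>0$.

So the $f_i$ vanish at a nonzero $j$-positive point $h$. If $U(h)=0$, then by Lemma~\ref{lem:unit} all forms of positive degree in $\mathcal B^\Gamma$ vanish at $h$. These include the elementary symmetric functions of the numbers $h_x^t$, which forces $h=0$. We may thus scale $h$ so that $U(h)=1$. Now $\xi$ agrees with evaluation at $h$ in degree $t$, and this degree generates $\mathcal B^{\Delta_\pi}$.
\end{myproof}

We also need the method of pure states of Burgdorf, Scheiderer and Schweighofer \cite{BSS}. Schweighofer and Vargas \cite{SV} used it to produce certificates in the present hierarchy, whereas we use it to produce dual solutions. We recall the short proof.

\begin{lemma}\label{lem:states}
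Let $A$ be a commutative real algebra. Let $K\subseteq A$ be a convex cone that contains $1$ and is closed under multiplication, such that each $q\in A$ has $C-q\in K$ for some $C$. Let $M$ be an $A$-module and $\mathcal P\subseteq M$ a convex cone with $K\mathcal P\subseteq\mathcal P$. Suppose $\theta\in\mathcal P$, and each $m\in M$ has $C\theta-m\in\mathcal P$ for some $C$. Call a linear functional $\ell$ on $M$ a \emph{state} if $\ell(\mathcal P)\geq0$ and $\ell(\theta)=1$.
\begin{enumerate}
\item The states form a compact convex set. For each extreme state $\ell$, there is a homomorphism $\chi:A\to\RR$ with $\ell(qm)=\chi(q)\ell(m)$.
\item If $\ell(m)>0$ for all extreme states $\ell$, then $m\in\mathcal P$.
\end{enumerate}
\end{lemma}
\begin{myproof}
The states are pointwise bounded, which gives compactness. If $q,1-q\in K$, then $\ell$ is the sum of the nonnegative functionals $\ell(q\,\cdot)$ and $\ell((1-q)\,\cdot)$. When $\ell$ is extreme, both are multiples of $\ell$. Such $q$ span $A$, so the first part follows. If $m\notin\mathcal P$, the Hahn--Banach theorem for the sublinear functional $m'\mapsto\inf\{c:c\theta-m'\in\mathcal P\}$ gives a state with $\ell(m)\leq0$. The Krein--Milman theorem then gives an extreme one.
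\end{myproof}

\section{Almost Positive Distributions on Independent Tuples}\label{sec:almost}

We look for a single form in $\mathcal I^\Gamma$ that is close to every cone $\mathcal K_j$. The following lemma describes the extreme obstructions to this. Each of them comes from a semidefinite point that vanishes on nonadjacent pairs, which is how the Lov\'asz number enters. The proof uses the folding argument familiar from reflection positivity \cite{FILS}.

\begin{lemma}\label{lem:key}
Let $\chi:\mathcal B^\Gamma\to\RR$ be a homomorphism with $\chi(U)=1$. For $0\leq j\leq N/2$, let $\ell_j$ be a linear functional on $\mathcal M_j^{\Gamma_j}$. Suppose that:
\begin{enumerate}
\item Each $\ell_j$ is nonnegative on $\mathcal K_j\cap\mathcal M_j^{\Gamma_j}$, and $\sum_j\ell_j(\theta_j)=1$.
\item $\ell_j(qm)=\chi(q)\ell_j(m)$ for all $q\in\mathcal B^\Gamma$.
\item $\sum_j\ell_j(\Psi)=0$ for all $\Psi\in\mathcal I^\Gamma$.
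\end{enumerate}
Then, for some $j$ and some $a\in L$, $\chi$ is the evaluation at a $j$-positive point that does not distinguish $\{a,a'\}$.
\end{lemma}
\begin{myproof}
Suppose not. We will find forms that violate the third condition. Extend $\ell_j$ to $\mathcal M_j$ by first averaging over $\Gamma_j$. The extension is $\Gamma_j$-invariant, is nonnegative on $\mathcal K_j\cap\mathcal M_j$, and still satisfies the second condition. Let $\mathcal Q$ be the ideal of $\mathcal B$ generated by the kernel of $\chi$. Then $\ell_j(\mathcal Q\mathcal M_j)=0$, and $\mathcal B/\mathcal Q$ has finite dimension, say at most $d$ with $d\geq1$. The set $\mathcal O$ of complex points at which evaluation equals $\chi$ is finite and $\Gamma$-invariant. Put $n=2d\cdot N!$.

\emph{Step 1: Multipliers.}
Call $h\in\mathcal O$ \emph{$\pi$-proper} if it distinguishes every pair inside a block of $\pi$. Since $t\geq N^2$ and $h\neq0$, some monomial of degree $t$ in $\mathcal I_\pi$ is nonzero at such a point. Hence one form $f\in\mathcal I_\pi$ of degree $t$ is nonzero at all $\pi$-proper points. For one partition $\pi$ in each $\Gamma$-orbit, with stabilizer $\Gamma_\pi$, put
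\[
p_\pi=\Bigl(\prod_{g\in\Gamma_\pi}gf\Bigr)^{n/|\Gamma_\pi|},
\]
and define $p_{g\pi}=gp_\pi$ on the rest of the orbit. Each $p_\pi$ is a product of $n$ forms of degree $t$ in $\mathcal I_\pi$. If $\pi$ is mirrored, then $p_\pi$ is the square of a $\tau$-invariant form, so
\begin{equation}\label{eq:ppos}
p_\pi(h)>0\quad\text{at every $j$-positive $\pi$-proper point $h$.}
\end{equation}

For mirrored $\pi$, let $D_\pi\in\mathcal K_j\cap\mathcal M_{j,\pi}$ be the indicator tensor on $V^t$ of the tuples with $x_L=x_R$ and with $x_a\not\sim x_b$ for all one-sided pairs inside a block. Its slices are diagonal projections. The form $p_\pi$ is represented by a $\tau$-invariant tensor whose slices are supported on the ranges of the slices of $D_\pi^{\otimes n}$. Therefore
\begin{equation}\label{eq:pD}
\pm p_\pi\preceq CD_\pi^n.
\end{equation}
For mirrored $\pi$ and $i\geq0$, define $a_i(j,\pi)=\ell_j(E_\pi U_\pi^iD_\pi^n)\geq0$.

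\emph{Step 2: Folding.}
For any partition $\pi$, let $\pi^L$ be the mirrored partition whose blocks are the nonempty sets $(B\setminus R)\cup\tau(B\cap L)$, $B\in\pi$. Define $\pi^R$ in the same way with $L$ and $R$ exchanged. We claim that
\begin{equation}\label{eq:fold}
|\ell_j(E_\pi U_\pi^ip_\pi)|\leq C\sqrt{a_i(j,\pi^L)\,a_i(j,\pi^R)},
\end{equation}
with $C$ independent of $i$.

Write $\delta_u$ for the indicator of a tuple $u$. The form on the left is represented by a linear combination, with coefficients independent of $i$, of tensors $\delta_u\otimes U_\pi^{\otimes i}\otimes\delta_v$. Here $u$ is in the support of $E_\pi$, and $v$ consists of $n$ arrays of width $t$, in each of which the rows in any one block form an independent tuple. By the definition of $U_\pi$, such a tensor is the expectation of a product $A(x_L)A'(x_R)w(x_F)$, where $w\geq0$ and both $A\otimes w$ and $A'\otimes w$ are supported on independent tuples. For fixed $w$, the bilinear form $(A,A')\mapsto\ell_j(A\otimes A'\otimes w)$ on such functions is symmetric and positive semidefinite. By the Cauchy--Schwarz inequality,
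\[
|\ell_j(\EE\,A\otimes A'\otimes w)|^2\leq\ell_j(\EE\,A\otimes A\otimes w)\;\ell_j(\EE\,A'\otimes A'\otimes w).
\]
Finally,
\[
\EE\,A\otimes A\otimes w=\delta_{(u_L,u_L,u_F)}\otimes U_{\pi^L}^{\otimes i}\otimes\delta_{(v_L,v_L,v_F)}\preceq E_{\pi^L}U_{\pi^L}^iD_{\pi^L}^n,
\]
and likewise for $A'$ and $\pi^R$. This proves \eqref{eq:fold}.

\emph{Step 3: Passing to a limit.}
Let $\Phi(y)=\sum a_i(j,\pi)y^i$, summed over all $i$, all $j$ and all mirrored $\pi$. Each sequence $a_i(j,\pi)$ satisfies a linear recurrence because $\mathcal B/\mathcal Q$ is finite dimensional, so $\Phi$ is rational. Since $U\preceq CU_{\pi_j}$ and $U\preceq CD_{\pi_j}$, we have $a_i(j,\pi_j)\geq C^{-i-n}\ell_j(\theta_j)$. Thus the radius of convergence $y_0$ of $\Phi$ is positive and finite. There is a pole of modulus $y_0$ and the coefficients are nonnegative, so $\Phi(y)\to\infty$ as $y\uparrow y_0$. Define
\begin{align*}
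\mu_{j,\pi}(q)&=\lim\frac1{\Phi(y)}\sum_iy^i\,\ell_j(E_\pi U_\pi^iD_\pi^n\,q),\\
\nu_{j,\pi}(q)&=\lim\frac1{\Phi(y)}\sum_iy^i\,\ell_j(E_\pi U_\pi^ip_\pi\,q)
\end{align*}
for mirrored $\pi$ and $q\in\mathcal B^{\Delta_\pi}$, and define $\nu_{j,\pi}(1)$ by the same formula for all $\pi$. By Lemma~\ref{lem:unit}, \eqref{eq:pD} and \eqref{eq:fold}, all these ratios stay bounded as $y\uparrow y_0$. As $\mathcal B$ has countable dimension, the limits exist along one common sequence $y\uparrow y_0$. We obtain
\begin{equation}\label{eq:limit}
\sum_{j}\sum_{\pi\text{ mirrored}}\mu_{j,\pi}(1)=1,\qquad
|\nu_{j,\pi}(1)|\leq C\sqrt{\mu_{j,\pi^L}(1)\,\mu_{j,\pi^R}(1)}.
\end{equation}

\emph{Step 4: If $\pi$ is mirrored, then $\nu_{j,\pi}(1)\geq0$, with strict inequality when $\mu_{j,\pi}(1)>0$.}
We drop the subscripts from $\mu$, $\nu$ and $\Delta_\pi$. The powers of $\mathcal M_{j,\pi}$ stabilize modulo $\mathcal Q$ from the $d$th on. By Nakayama's lemma, some $e\in\mathcal M_{j,\pi}$ satisfies $(1-e)\mathcal M_{j,\pi}^d\subseteq\mathcal Q$, and by averaging we may take $e$ to be $\Delta$-invariant.

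Both $\mu$ and $\nu$ vanish on the ideal of $\mathcal B^\Delta$ generated by
\[
\ker\chi,\qquad 1-e,\qquad U_\pi-1/y_0.
\]
For $1-e$, this holds because $D_\pi^n,p_\pi\in\mathcal M_{j,\pi}^{d+1}$ and $E_\pi\mathcal M_{j,\pi}\subseteq\mathcal M_j$. For the last generator, it holds because $\Phi(y)\to\infty$. The quotient $A$ by this ideal is finite dimensional. By Lemma~\ref{lem:unit}, we can apply Lemma~\ref{lem:states} with $M=A$, $\theta=1$ and $\mathcal P=K$ the image of $\mathcal K_j\cap\mathcal B^\Delta$. So every functional that is nonnegative on $K$ is a nonnegative combination of the finitely many homomorphisms $\xi:A\to\RR$ that are nonnegative on $K$. This applies to $\mu$ and, by \eqref{eq:pD}, to $C\mu-\nu$. Hence
\[
\mu=\sum_\xi\mu_\xi\xi,\qquad\nu=\sum_\xi\nu_\xi\xi,\qquad\mu_\xi\geq0.
\]

By Lemma~\ref{lem:point}, each $\xi$ is the evaluation at a $j$-positive point $h\in\mathcal O$. We check that $h$ distinguishes every pair inside a block. For one-sided pairs, this follows from $e(h)=1$. For pairs $\{a,a'\}$, it is our initial supposition. The remaining pairs are $\{a,b'\}$ with distinct $a,b\in L$ in the same block. For these, take $x$ with $h_x\neq0$ and $x_a\not\sim x_b$. By semidefiniteness, the entry of $h$ at $(x_L,x_L,x_F)$ is nonzero, and it distinguishes $\{a,b'\}$. Thus $\xi(p_\pi)>0$ by \eqref{eq:ppos}.

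Let $\bar D$ be the average of $D_\pi^n$ over $\Delta$. Then $\xi(\bar D)>0$ by \eqref{eq:pD}. The invariance of $\ell_j$ gives $\nu(\bar Dq)=\mu(p_\pi q)$ for all $q\in\mathcal B^\Delta$. Distinct homomorphisms are linearly independent, so $\nu_\xi\,\xi(\bar D)=\mu_\xi\,\xi(p_\pi)$. Each $\nu_\xi$ is therefore a positive multiple of $\mu_\xi$, which completes this step.

\emph{Step 5: The contradiction.}
Let $w(\pi)=\sum_{B\in\pi}|B|^2$. Among the pairs with $\mu_{j,\pi}(1)>0$, choose $(j^*,\pi^*)$ with the largest $w(\pi^*)$. For each $i$, the form $\sum_{\pi\in\Gamma\pi^*}E_\pi U_\pi^ip_\pi$ lies in $\mathcal I^\Gamma$. The third condition gives
\begin{equation}\label{eq:zero}
\sum_j\sum_{\pi\in\Gamma\pi^*}\nu_{j,\pi}(1)=0.
\end{equation}
Consider one term. If some block of $\pi$ has $|B\cap L|\neq|B\cap R|$, then $w(\pi^L)+w(\pi^R)>2w(\pi^*)$ by strict convexity, and the term vanishes by \eqref{eq:limit}. Otherwise, a permutation of $R$ makes $\pi$ mirrored without changing the term, so the term is nonnegative by Step 4. The term for $(j^*,\pi^*)$ is positive. This contradicts \eqref{eq:zero}.
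\end{myproof}

Lemma~\ref{lem:key} yields one inequality of bounded degree, which a geometric sum extends to all degrees. This use of homomorphisms to obtain asymptotic inequalities follows the theory of asymptotic spectra \cite{Strassen,Zuiddam}.

\begin{theorem}\label{thm:almost}
Let $G$ be noncomplete, $N\geq3$ and $1<\lambda<\vartheta(G)$. For all large $k$, there is a $\lambda^{-k}$-almost positive distribution on the independent $N$-tuples of $G^k$.
\end{theorem}
\begin{myproof}
Write $\vartheta=\vartheta(G)$. By \cite{Lovasz}, $\vartheta$ is the maximum of $\one^TZ\one$ over the positive semidefinite matrices $Z$ of trace one that vanish on the edges. Take an optimal $Z$, and let $P$ be its diagonal, a probability vector. Optimality gives $y^TZy\leq\vartheta\sum_vP_vy_v^2$ for all real $y$, with equality at $\one$. Hence $Z\one=\vartheta P$, and by the Cauchy--Schwarz inequality $Z-\vartheta PP^T$ is positive semidefinite.

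For a partition $\pi$, let $W_\pi$ be the linear form whose tensor is the distribution on $V^N$ obtained by giving each block one independent sample from $P$. Write $W$ when all blocks are singletons, and $W_{aa'}$ when the only other block is $\{a,a'\}$. Suppose $h$ is $j$-positive and does not distinguish $\{a,a'\}$. The matrix
\[
g_{uv}=\sum_{x:\,x_a=u,\ x_{a'}=v}h_x\prod_{c\neq a,a'}P_{x_c}
\]
is positive semidefinite and vanishes for $u\not\sim v$. Therefore
\begin{equation}\label{eq:lovasz}
W_{aa'}(h)=\sum_{u,v}Z_{uv}g_{uv}\geq\vartheta P^TgP=\vartheta W(h)\geq0.
\end{equation}

We need a symmetric version of \eqref{eq:lovasz}. The form $X_m=\sum_\pi W_\pi^m$ is represented by the $N$th moment tensor of independent Poisson variables whose means are the entries of $P^{\otimes m}$. So it is $\Gamma$-invariant and lies in every $\mathcal K_j$. Let $b$ be the number of partitions. The first $b$ power sums of $b$ complex numbers vanish together only at the origin, so by compactness there is $c>0$ with
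\[
\sum_{i=1}^b\Bigl|\sum_\pi y_\pi^i\Bigr|^{b!/i}\geq c\max_\pi|y_\pi|^{b!}\quad\text{for all }y\in\CC^b.
\]
For a multiple $m$ of $t$, put $l=b!\,m$ and
\[
X'=\sum_{i=1}^bX_{im}^{b!/i}+\bigl(U/U(\one)\bigr)^{l/t},\qquad X=\frac{\lambda^{-l}X'}{X'(\one)}.
\]
The number $X'(\one)$ does not depend on $m$, so we can fix $m$ with $c\vartheta^l\geq\lambda^lX'(\one)$. Taking $y_\pi=W_\pi(h)^m$, we find that every $h$ as in \eqref{eq:lovasz} with $U(h)=1$ satisfies
\begin{equation}\label{eq:good}
X(h)>W(h)^l.
\end{equation}

Now apply Lemma~\ref{lem:states} to the algebra $\mathcal B^\Gamma$ and the module $\bigoplus_j\mathcal M_j^{\Gamma_j}$, both taken modulo $U-1$. Let $K$ be the image of $\mathcal B^\Gamma\cap\bigcap_j\mathcal K_j$, let $\theta=(\theta_j)_j$, and let $\mathcal P$ be the image of
\[
\bigl\{(m_j-\Psi)_j:\ m_j\in\mathcal K_j\cap\mathcal M_j^{\Gamma_j},\ \Psi\in\mathcal I^\Gamma\bigr\}.
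\]
The hypotheses hold by Lemma~\ref{lem:unit}. Each extreme state satisfies the conditions of Lemma~\ref{lem:key}, so by \eqref{eq:good} it is positive on $(X-W^l)\theta$. This element thus lies in $\mathcal P$. Bring all homogeneous parts in the resulting identity to one large degree by multiplying them by powers of $U$. This preserves the cones and ideals and annihilates the multiples of $U-1$. We obtain a form $\Psi\in\mathcal I^\Gamma$ and an exponent $i_0$ such that, with $\eta_j=\theta_jU^{i_0}$,
\[
\Psi+\eta_j(X-W^l)\in\mathcal K_j\quad\text{for all }j,
\]
where all terms have the same degree.

Multiply this by $\sum_{i<n}X^iW^{l(n-1-i)}$, which is $\Gamma$-invariant and lies in every $\mathcal K_j$. We get a form $\Psi_n\in\mathcal I^\Gamma$ with
\[
M_j:=\Psi_n+\eta_jX^n\in\eta_jW^{ln}+\mathcal K_j\subseteq\mathcal K_j.
\]
Since $\eta_0\in\mathcal I^\Gamma$, the tensor of $M_0$ is symmetric, nonnegative and supported on independent tuples. Its total mass is at least $\eta_0(\one)$, which is positive because $\alpha(G^t)\geq2^t\geq N$. The tensors of $\eta_j$ and $X$ are nonnegative, so the $\ell_1$ distance between the tensors of $M_0$ and $M_j$ is at most $(\eta_0(\one)+\eta_j(\one))\lambda^{-ln}$. After normalization, $M_0$ is an $O(\lambda^{-k})$-almost positive distribution for $k=ln+\deg\eta_0$. Multiplying by $W^i$ with $i<l$ covers all large $k$. Starting from a slightly larger $\lambda$ removes the constant.
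\end{myproof}

\section{Lower Bounds at Exponential Levels}\label{sec:raise}

Theorem~\ref{thm:almost} concerns a fixed $N$ and gives no control of its constants as $N$ grows. We reach high levels in a different way, by spreading the solution over many disjoint copies of the graph. Within one copy, the defects are repaired by a rare event on which that copy receives a very large mass. Laurent and Vargas \cite{LV} observed the related effect that isolated vertices can raise the level needed for exactness.

The size of this large mass is governed by the following lemma. Interpolation at the squares is a known device in lower bounds for polynomial degree; see \cite{Spalek}. In this section, $C$ denotes positive constants that depend only on $N$.

\begin{lemma}\label{lem:interp}
For every integer $D\geq1$, there is a finitely supported measure $\nu$ on $[1,\infty)$ such that
\[
\int y^2e^{y/(2D)}\,d\nu(y)\leq C\qquad\text{and}\qquad\sum_{i\leq N}f_i^2\leq\int f(y)^2\,d\nu(y)
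\]
for all real polynomials $f=\sum_if_iy^i$ of degree at most $D$.
\end{lemma}
\begin{myproof}
Use the nodes $1^2,2^2,\dots,D^2$ together with $2,3,5$. Let $\phi(u)=\prod_y(1-u/y)$ over these nodes, and put $w_y=1/|y\phi'(y)|$. On the circle $|u|=1/2$, the polynomial $\phi$ is bounded uniformly in $D$, and $|u-y|\geq y/2$. Lagrange interpolation and Cauchy's estimate give $|f_i|\leq C\sum_yw_y|f(y)|$ for $i\leq N$. For $1\leq n\leq D$,
\[
\prod_{1\leq i\leq D,\ i\neq n}\Bigl|1-\frac{n^2}{i^2}\Bigr|=\frac{(D-n)!\,(D+n)!}{2\,(D!)^2}\geq\frac12\Bigl(1+\frac nD\Bigr)^n\geq\frac12e^{n^2/(2D)}.
\]
The three extra nodes contribute a factor of at least $n^6/C$. Hence $w_y\leq Cy^{-3}e^{-y/(2D)}$ at the squares. The same bound holds at $y=2,3,5$, since the infinite product $\prod_i(1-y/i^2)$ converges to a nonzero number. By the Cauchy--Schwarz inequality, a constant multiple of the weights $w_y$ defines the required measure.
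\end{myproof}

\begin{theorem}\label{thm:raise}
Suppose there is a $\gamma$-almost positive distribution on the independent $N$-tuples of $H$, where $0<\gamma\leq1$. If $m\geq C(r+2)^2\gamma^{-2/N}$, then
\[
\vartheta^{(r)}(H\boxtimes\bar K_m)\geq C^{-1}m\,\gamma^{-1+4/N}.
\]
\end{theorem}
\begin{myproof}
Let $\rho$ be the distribution and $M_j$ the nearby tensors. Put $D=r+2$ and $K=\gamma^{-2/N}$. Passing to principal submatrices, we may assume that $M_j(x)=0$ unless both $(x_L,x_F)$ and $(x_R,x_F)$ are independent. Define a measure $\omega$ on the independent sets of size at most $N$ as follows. For each tuple $x$, put mass $\gamma\rho(x)$ on $\{x_1,\dots,x_N\}$ and, for each $j$, mass $|\rho(x)-M_j(x)|$ on $\{x_a:a\in L\cup F\}$. The total mass is at most $C\gamma$.

Define two linear functionals on the polynomials in $(z_v)_{v\in V(H)}$ by
\begin{align*}
\mathcal L_0(z_{v_1}\cdots z_{v_i})&=\begin{cases}\Pr_\rho[x_1=v_1,\dots,x_i=v_i], & i\leq N,\\ 0, & i>N,\end{cases}\\
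\mathcal L_1(f)&=\sum_A\omega(A)\int\EE\,f(Ky\zeta^A)\,d\nu(y).
\end{align*}
Here $\nu$ is from Lemma~\ref{lem:interp}, and $\zeta^A$ is uniform on $[0,1]^A$ and zero outside $A$. We first show that, for a suitable constant, $\mathcal L=\mathcal L_0+C\mathcal L_1$ satisfies
\begin{equation}\label{eq:Lpos}
\mathcal L(z^\beta f^2)\geq0\quad\text{whenever }\deg f\leq D.
\end{equation}

This is clear if $b=|\beta|$ exceeds $N$, so let $b\leq N$. Let $f_i$ be the homogeneous parts of $f$, and let $\|f_i\|_A$ be the largest absolute value of a coefficient of $f_i$ involving only variables in $A$. Put
\[
\mathcal E=\sum_{A\supseteq\operatorname{supp}\beta}\omega(A)\sum_{i\leq N}K^{b+2i}\|f_i\|_A^2.
\]
Apply Lemma~\ref{lem:interp} to $y\mapsto f(Ky\zeta^A)$. As $y\geq1$, and all norms on the polynomials of degree at most $N$ in at most $N$ variables are equivalent, we get $\mathcal L_1(z^\beta f^2)\geq\mathcal E/C$. It remains to show $\mathcal L_0(z^\beta f^2)\geq-C\mathcal E$.

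Write $z^\beta=z_{v_1}\cdots z_{v_b}$, and let $\iota(x)$ indicate that the last $b$ entries of $x$ are $v_1,\dots,v_b$. Let $f_i[\,\cdot\,]$ be the symmetric coefficient tensor of $f_i$. For $b+i+i'\leq N$, the symmetry of $\rho$ gives
\[
\mathcal L_0(z^\beta f_if_{i'})=\sum_x\rho(x)\iota(x)f_i[x_I]f_{i'}[x_{I'}],
\]
where $I,I'$ are any disjoint subsets of $\{1,\dots,N-b\}$ of sizes $i,i'$. Take $j=\lfloor(N-b)/2\rfloor$ and $g(x_1,\dots,x_j)=\sum_{i\leq j}f_i[x_1,\dots,x_i]$. Since $M_j$ is $j$-positive and $|\rho-M_j|$ is $\tau$-invariant, the terms with $i,i'\leq j$ add up to
\[
\sum_x\rho(x)\iota(x)g(x_L)g(x_R)\geq-\sum_x|\rho(x)-M_j(x)|\,\iota(x)g(x_L)^2\geq-C\mathcal E.
\]
In each remaining nonzero term, one index, say $i$, exceeds $j$. Then $b+2i>N$, so $K^{b+2i}\geq\gamma^{-2}$ and
\[
|f_i[x_I]f_{i'}[x_{I'}]|\leq\gamma\bigl(K^{b+2i}f_i[x_I]^2+f_{i'}[x_{I'}]^2\bigr).
\]
These terms also contribute at least $-C\mathcal E$, and \eqref{eq:Lpos} follows.

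The functional $\mathcal L$ annihilates all multiples of $z_uz_v$ when $uv$ is an edge. With $S_H=\sum_vz_v$ and $Q_H=\sum_vz_v^2$, we have
\[
1\leq\mathcal L(1)\leq C,\qquad\mathcal L(S_H)\geq1,\qquad\mathcal L(Q_HS_H^i)\leq C\gamma\int(NKy)^{i+2}\,d\nu(y).
\]
The last bound uses $\mathcal L_0(Q_HS_H^i)=0$, which holds because independent tuples have distinct entries.

Let $\mathcal T$ be the tensor product of $m$ copies of $\mathcal L/\mathcal L(1)$, acting on the polynomials in the variables of $H\boxtimes\bar K_m$. Tensor products of positive semidefinite forms are positive semidefinite, so $\mathcal T$ is nonnegative on $\Sigma_D$. For any feasible $(\lambda,Y)$ in \eqref{eq:conic}, applying $\mathcal T$ to $S^rz^T(Y-J)z$ gives
\begin{equation}\label{eq:weak}
\lambda\,\mathcal T\Bigl(S^r\sum_vz_v^2\Bigr)\geq a_D,\qquad\text{where }a_i=\mathcal T(S^i).
\end{equation}
We have $a_0=1$ and $a_1\geq m/C$. The sequence $a_0,\dots,a_D$ is log-convex, since $S^{i-1}(S-c)^2\in\Sigma_D$ for $1\leq i<D$ and all real $c$. Hence it is positive, and $a_{D-i}\leq a_D/a_1^i$. Also, for any one copy of $H$, the polynomial $S^i-(S-S_H)^i$ has nonnegative coefficients. The binomial theorem now gives
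\[
\mathcal T\Bigl(S^r\sum_vz_v^2\Bigr)\leq m\sum_{i=0}^r\binom ri\mathcal L(Q_HS_H^i)\,a_{r-i}
\leq\frac{Cm\gamma K^2a_D}{a_1^2}\int y^2e^{rNKy/a_1}\,d\nu(y).
\]
The assumption on $m$ ensures $rNK/a_1\leq1/(2D)$, so the integral is at most $C$. By \eqref{eq:weak}, $\lambda\geq m/(C\gamma K^2)$.
\end{myproof}

The disjoint copies are available inside $G^k$, at the price of using an ordinary zero-error code on some of the coordinates. This gives our main result.

\begin{theorem}\label{thm:main}
Let $G$ be any graph, $s\in[0,1]$, and $r_k\leq\Theta(G)^{sk/2}e^{o(k)}$. Then
\[
\liminf_{k\to\infty}\sqrt[k]{\vartheta^{(r_k)}(G^k)}\geq\vartheta(G)^{1-s}\,\Theta(G)^s.
\]
In particular, if $r_k\leq e^{o(k)}$, then $\sqrt[k]{\vartheta^{(r_k)}(G^k)}\to\vartheta(G)$.
\end{theorem}
\begin{myproof}
If $G$ is complete or $s=1$, the claim follows from $\vartheta^{(r)}\geq\alpha$. Otherwise, fix $s<\sigma<1$ and $1<\lambda<\vartheta(G)$, and take $N$ so large that $\lambda^{2/N}<\Theta(G)^{\sigma-s}$. Put
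\[
k_2=\lceil\sigma k\rceil,\qquad k_1=k-k_2,\qquad m=\alpha(G^{k_2})=\Theta(G)^{\sigma k+o(k)}.
\]
Then $G^{k_1}\boxtimes\bar K_m$ is an induced subgraph of $G^k$. For large $k$, Theorem~\ref{thm:almost} allows us to apply Theorem~\ref{thm:raise} with $H=G^{k_1}$, $\gamma=\lambda^{-k_1}$ and $r=r_k$. The lower limit is therefore at least
\[
\Theta(G)^\sigma\lambda^{(1-\sigma)(1-4/N)}.
\]
Let $N\to\infty$, and then $\lambda\to\vartheta(G)$ and $\sigma\to s$.
\end{myproof}

Bi and Tang \cite{BT} proposed restricting the cones $\mathcal C_n^{(r)}$ so that the value of the program becomes submultiplicative, and they ruled out restrictions with the product property. The next corollary needs only the submultiplicativity itself, and it allows growing levels.

\begin{corollary}
Let $f$ be the value of \eqref{eq:conic} with arbitrary subsets $\mathcal A_n\subseteq\mathcal C_n^{(r(n))}$ in place of $\mathcal C_n^{(r)}$, and suppose $f(G\boxtimes H)\leq f(G)f(H)$ for all $G,H$. Then $f\geq\vartheta$ under either of the following conditions:
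\begin{enumerate}
\item $r(n)\leq n^{o(1)}$.
\item $r(n)=o(\sqrt n)$ and $f(\bar K_2)=2$.
\end{enumerate}
\end{corollary}
\begin{myproof}
In the first case, use $f(G)^k\geq f(G^k)$ and Theorem~\ref{thm:main}. In the second case, we may assume $G$ is noncomplete. Fix $N$, $\lambda$ and a large $k$ as in Theorem~\ref{thm:almost}. For a sufficiently large power $m$ of two, Theorem~\ref{thm:raise} gives
\[
mf(G)^k\geq f(G^k\boxtimes\bar K_m)\geq C^{-1}m\lambda^{k(1-4/N)}.
\]
Cancel $m$, take $k$th roots, and let $k\to\infty$, $N\to\infty$ and $\lambda\to\vartheta(G)$.
\end{myproof}

\section{Optimality of the Trade-off}\label{sec:optimal}

The proof of Theorem~\ref{thm:main} spends about $r^2$ disjoint copies to reach level $r$, and it gains nothing beyond $\Theta(G)$ on the coordinates that supply them. We now show that both losses are necessary in general.

Write $p\geq_Dq$ if $p-q$ agrees on the hyperplane $S=1$ with a member of $\Sigma_D$. If $D\geq2$ and $z^TYz\geq_D1$, then $Y-J\in\mathcal C_n^{(D-2)}$, as one sees by homogenizing each term with powers of $S$. For a vertex set $T$, let $S_T=\sum_{v\in T}z_v$ and $Q_T=\sum_{u,v\in T,\,u\sim v}z_uz_v$.

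\begin{lemma}\label{lem:upper}
Let $a,n$ be positive integers. If $T$ induces a disjoint union of $m$ graphs, each with independence number at most $a$, then
\[
2am\,Q_T\geq_{2an}S_T^2-\frac{2am}{n^2}S_T.
\]
\end{lemma}
\begin{myproof}
Let $B$ be the vertex set of one of the $m$ graphs, and put $p=2a+2$. For $\beta$ supported in $B$ with $|\beta|=p$, the coefficient of $z^\beta$ in $S_B^{2a}(2aQ_B-S_B^2)$ is a positive multiple of
\[
2aQ_B(\beta)-p^2-(2a-1)p.
\]
This is positive, because $Q_B(\beta)\geq p^2/a$ by the Motzkin--Straus theorem \cite{MS}. (This computation is from \cite{KP}.)

Let $\psi$ be the polynomial of degree $n-1$ with $\psi(\sin^2u)=\sin^2(nu)/(n^2\sin^2u)$, and let $\phi=(1-\psi)^{2a}$. Since $\psi(0)=1$, $\phi(y)$ is $y^{2a}$ times a square. Therefore
\[
\phi(S_B)(2aQ_B-S_B^2)\in\Sigma_{2an}.
\]
On $[0,1]$, we have $0\leq\psi(y)\leq\min\{1,1/(n^2y)\}$. Hence both $1-\phi(y)$ and $2ay/n^2-y^2(1-\phi(y))$ are nonnegative there. By the Markov--Luk\'acs theorem, a nonnegative polynomial on $[0,1]$ of degree at most $2e$ equals $\sigma_0+y(1-y)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $2e$. On the hyperplane, $1-S_B$ is a sum of variables, so
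\[
2aQ_B\geq_{2an}2a\phi(S_B)Q_B\geq_{2an}\phi(S_B)S_B^2\geq_{2an}S_B^2-\frac{2a}{n^2}S_B.
\]
Sum over $B$, and note that $m\sum_BS_B^2-S_T^2$ is a sum of squares.
\end{myproof}

We apply this to the symplectic graphs $H_d$, $d\geq2$; see \cite{Peeters}. The vertices are the nonzero vectors of $\mathbb F_2^{2d}$, with $u\sim v$ when their symplectic product $\langle u,v\rangle$ is zero. The matrix $(1+\langle u,v\rangle)$ has rank at most $2d+1$ over $\mathbb F_2$, so the bound of Haemers gives $\alpha(H_d^k)\leq(2d+1)^k$. The graph is regular of degree $2^{2d-1}-2$, is edge-transitive, and has least eigenvalue $-2^{d-1}-1$. Hence $\vartheta(H_d)=2^d+1$ by \cite[Theorem 9]{Lovasz}.

\begin{theorem}\label{thm:optimal}
For all $c\geq1$ and $\varepsilon>0$, there is a noncomplete graph $G$ with $|\log\vartheta(G)/\log\Theta(G)-c|<\varepsilon$ such that, for all $s\in[0,1]$ and $r_k\geq\Theta(G)^{sk/2}$,
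\[
\limsup_{k\to\infty}\sqrt[k]{\vartheta^{(r_k)}(G^k)}\leq\vartheta(G)^{1-s+\varepsilon}\,\Theta(G)^s.
\]
\end{theorem}
\begin{myproof}
Put $b=2d+1$, $\kappa=2^d+1$ and $M=\lceil2^{d/c}\rceil\leq\kappa$. Let $G$ be $H_d$ together with $M$ isolated vertices. According to which coordinates are isolated vertices, $V(G^k)$ splits into $2^k$ parts. A part with $i$ such coordinates induces $M^i$ disjoint copies of $H_d^{k-i}$. Thus
\[
M\leq\Theta(G)\leq M+b,\qquad\vartheta(G)=M+\kappa.
\]
Take $d$ so large that the condition on the logarithms holds and $2b^3<M^\varepsilon$. For $s<\varepsilon$, the claim follows from $\vartheta^{(r)}\leq\vartheta$. Otherwise, put
\[
\sigma=s-\varepsilon,\qquad a=b^k,\qquad n=\Bigl\lceil\sqrt{2^{k+2}b^kM^{\sigma k}}\Bigr\rceil,\qquad D=2an,\qquad\lambda=2b^k(M^\sigma\kappa^{1-\sigma})^k.
\]

For each part $T$, there is a symmetric matrix $Y_T$ indexed by $T$, vanishing when $u\not\sim v$ and with diagonal entries at most $\lambda$, such that
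\[
z_T^TY_Tz_T\geq_DS_T^2-2^{-k-1}S_T.
\]
If $i\geq\sigma k$, use an optimal matrix for the Lov\'asz number of the part, which is $M^i\kappa^{k-i}\leq\lambda$. If $i<\sigma k$, use Lemma~\ref{lem:upper}. Increase all diagonal entries to $\lambda$, and let $Y$ be the direct sum of the resulting matrices. Since $\sum_TS_T^2\geq_D2^{-k}$, we get $z^TYz\geq_D2^{-k-1}$. Consequently,
\[
\vartheta^{(D-2)}(G^k)\leq2^{k+1}\lambda.
\]
For large $k$, we have $D\leq8(2b^3M^\sigma)^{k/2}\leq M^{sk/2}\leq r_k$. The upper limit is therefore at most
\[
2bM^\sigma\kappa^{1-\sigma}\leq M^s\kappa^{1-s+\varepsilon}\leq\Theta(G)^s\,\vartheta(G)^{1-s+\varepsilon}.\qedhere
\]
\end{myproof}

Theorems~\ref{thm:main} and~\ref{thm:optimal} determine, up to arbitrarily small errors in the exponents, the best bound that the hierarchy can give at each level in terms of $\Theta$ and $\vartheta$. For every graph with $\Theta<\vartheta$, the level at which \eqref{eq:sandwich} reaches the Shannon capacity has an exponential growth rate between $\sqrt\Theta$ and $\Theta$. We do not know this rate for individual graphs such as the complement of the Schl\"afli graph.

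These results concern the copositive hierarchy considered in \cite{BT}. The large masses in Theorem~\ref{thm:raise} are incompatible with the equations $z_v^2=z_v$, so the proof does not extend to the Lasserre hierarchy for the $0/1$ formulation of the independence number. Whether that hierarchy also needs exponentially many levels to improve the Lov\'asz bound is left open.

\end{document}
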